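# When Positional Encoding and Persistent Homology Determine a Graph

Claude

*Autonomous unpublished manuscript*

## Abstract

Spectral positional encodings (PE) and persistent homology (PH) are known to separate more graphs together than apart. We determine when their combination is *complete*, meaning that it determines the graph up to isomorphism. Consider networks that pass messages on $k$-tuples of nodes, read the Laplacian eigenprojections, and compute persistence diagrams of learned filtrations of dimension $d$. We prove that they are complete on weighted graphs of eigenvalue multiplicity at most $\mu$ if and only if $\mu=1$, $d\ge2$, and coefficients of characteristic two are allowed. The order $k$ plays no role. In the complete case, messages between nodes suffice, and isomorphism is decided by the death time of a single loop in a filtration modeled on a triangulated surface. Adding triangles to Persistence-informed Positional Encoding (PiPE) thus yields a guarantee that no fixed level of the Weisfeiler–Leman hierarchy provides.

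**Table 1: Overview of the results.** Every row holds for each order $k\ge1$.

| Eigenvalue multiplicity | Filtered complexes | Coefficients | Complete? |
|---|---|---|---|
| 1 | nodes and edges | all fields | no (Theorem 3.1) |
| 1 | any fixed dimension | characteristic $\ne2$ | no (Theorem 3.1) |
| **1** | **nodes, edges, triangles** | $\mathbb F_2$ | **yes (Theorem 4.4)** |
| $\le2$ | any fixed dimension | all fields | no (Theorem 3.2) |

## 1. Introduction

Message-passing graph neural networks are often supplemented with global information of two kinds. Positional encodings locate nodes using Laplacian eigenvectors or random walks (Dwivedi et al., 2022; Lim et al., 2023; Huang et al., 2024). Persistent homology records how components and cycles evolve along a learned filtration (Horn et al., 2022; Immonen et al., 2023).

Verma et al. (2025) joined the two in PiPE, which learns its filtrations from positional features. They gave pairs of graphs on which PiPE improves on either ingredient, and a pair on which its random-walk version falls short of the 3-Weisfeiler–Leman (3-WL) test. They also named the restriction to one-dimensional complexes as a limitation. Such examples leave a basic question open: can PH supply *everything* that an invariant use of PE misses?

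Eigenvalue multiplicity is the natural scale for this question. An eigenvector of a simple eigenvalue is ambiguous only in sign, whereas a repeated eigenvalue leaves a choice of basis. Signs are already a serious obstacle. Spectral invariant networks are incomplete on graphs with simple spectrum (Hordan et al., 2025), and so is every level of the WL hierarchy (Hordan et al., 2026). The latter work obtains completeness by choosing the signs with a separate canonicalization algorithm.

We show that PH itself overcomes the sign ambiguity, and we identify exactly what it needs in order to do so. **Our contributions** are as follows.

1. (**Limits**) Without triangles, or without characteristic two, PE with PH is incomplete on simple spectra. At multiplicity two it is incomplete over all fields together.
2. (**Method**) We introduce *surface filtrations*. They live on the node set, take three values, and use only sign-invariant features.
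3. (**Completeness**) Their degree-one diagrams modulo two identify every graph with simple spectrum. With messages between pairs, they identify every graph whose simple eigenvectors separate its nodes, whatever the rest of the spectrum is.

## 2. Background

**Notation.** A graph $G=(V,W,x)$ has $n$ nodes, a symmetric nonnegative weight matrix $W$ with zero diagonal, and node attributes $x_v$. A *multigraph* has integer weights. With degree matrix $D$, the normalized Laplacian is $\Delta=I-D^{-1/2}WD^{-1/2}$, where $D^{-1/2}$ is zero at isolated nodes. The *multiplicity* of $G$ is the largest multiplicity of an eigenvalue of $\Delta$. The spectrum is *simple* if this number is one. Multisets are written $\{\!\{\cdot\}\!\}$, and vectors are multiplied coordinatewise.

### 2.1 Spectral positional encoding

Let $P_\lambda$ be the orthogonal projection onto the $\lambda$-eigenspace of $\Delta$. Following Zhang et al. (2024), we use the sign- and basis-invariant encoding
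$$\pi(u,v)=\big(\mathbb 1[u=v],\ x_u,\ x_v,\ W_{uv},\ \{(\lambda,P_\lambda(u,v))\}_\lambda\big).$$

For the analysis, fix a unit eigenvector $e_\lambda$ for each simple eigenvalue. Let $p_v=(e_\lambda(v))_\lambda$ be the resulting Laplacian PE, and let $s_v$ be its vector of signs in $\{0,\pm1\}$. The entries of $p_up_v$ occur in $\pi(u,v)$.

### 2.2 Persistent homology on the node set

A *filtration of dimension $d$* assigns a value $f(\sigma)\in\mathbb R\cup\{\infty\}$ to each nonempty $\sigma\subseteq V$ with $|\sigma|\le d+1$, monotonically under inclusion. The value $\infty$ omits a simplex, so filtrations of $G$ and of its clique complex are included. This is the second type of filtration considered by Ballester and Rieck (2024).

We write $\mathcal D^i(f;F)$ for the degree-$i$ persistence diagram over a field $F$ (Edelsbrunner and Harer, 2010). Diagrams depend only on the isomorphism type of the filtered chain complex, and extending $F$ does not change them. For $d=1$ they do not depend on $F$ at all.

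### 2.3 Models that combine PE and PH

A *model of order $k$ and dimension $d$* keeps a state $h^\ell(\mathbf v)$ for each $\mathbf v\in V^k$, initially constant. The *view* of a node sequence $\mathbf u$ lists, by position, all encodings $\pi(u_i,u_j)$ and the current states of all $k$-tuples drawn from $\mathbf u$. For every $\mathbf v$, a layer forms one or more filtrations
$$f_{\mathbf v}(\sigma)=\mathrm{Filt}\big(\{\!\{\mathrm{view}(\mathbf v,\mathbf u):\mathbf u\text{ an ordering of }\sigma\}\!\}\big),$$
made monotone by taking maxima over faces. It then updates
$$h^{\ell+1}(\mathbf v)=\mathrm{Upd}_\ell\Big(\{\!\{\mathrm{view}(\mathbf v,z):z\in V\}\!\},\ \big(\mathcal D^i(f_{\mathbf v};F)\big)_{f,i,F}\Big),$$
where $F$ ranges over the allowed fields. The output is a function of the multiset of final states. The depth and all functions are arbitrary, and the output is always isomorphism invariant.

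Even without diagrams, order $k$ includes the folklore WL test $k$-FWL. PiPE on a random-walk or eigenprojection encoding has dimension one and order at most two, provided ties are handled without node labels. Indeed, the persistence tuple of a node or edge can be read from a filtration that places it first among the tied simplices of its dimension.

A model *identifies* $G$ if every $n$-node graph with the same output is isomorphic to $G$. A family of models is *complete* on a class of graphs if, for each $n$, a single model identifies all $n$-node members.

## 3. Shortcomings of PE with PH

We begin with the limits of the combination. All proofs are in Appendix C.

**Theorem 3.1 (Sign ambiguity).** *For all $k,d\ge1$ there are two non-isomorphic, connected, unattributed multigraphs with simple spectrum that receive equal outputs from*

- **S1.** *every model of order $k$ and dimension $d$ whose fields have characteristic different from two;*
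- **S2.** *every model of order $k$ and dimension one, over any fields.*

By S2, PiPE cannot be made complete with more eigenprojections, more layers or higher-order messages. By S1, higher-dimensional homology with rational or real coefficients does not complete it either. Once eigenvalues may repeat, the choice of field no longer helps.

**Theorem 3.2 (Basis ambiguity).** *For all $k,d\ge1$ there are two non-isomorphic, connected, unattributed multigraphs of multiplicity at most two that receive equal outputs from every model of order $k$ and dimension $d$, even if it uses all fields.*

In both theorems the two graphs have many local isomorphisms and no global one. We form linear combinations of local isomorphisms that fit together into an isomorphism of filtered chain complexes.

## 4. Surface filtrations

Section 3 leaves one possibility: simple spectrum, dimension at least two, and characteristic two. We now construct a model for it.

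**Coloring.** The model first runs one of two standard refinements on $\pi$, recalled in Appendix B. *Node refinement* has order one and *pair refinement* has order two. Each produces node colors $\kappa(v)$ and pair colors $\gamma(u,v)$. The *histogram* is the multiset of all pair colors. The *cells* $C_1,\dots,C_N$ are the node color classes, numbered by a fixed total order on colors. A *transversal* picks one node $v_a$ from each cell $C_a$.

Call $G$ *sign-separated* if $v\mapsto p_v$ is injective on every cell of pair refinement. This holds whenever a full or truncated Laplacian PE built from simple eigenvalues gives distinct vectors to distinct nodes. We call $G$ *admissible* in either of two cases:

- **(a)** node refinement is used and $G$ has simple spectrum;
- **(b)** pair refinement is used and $G$ is sign-separated.

**The surface.** We arrange the cells on a surface with one boundary circle, so that every two cells are adjacent.

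**Lemma 4.1.** *For every $N\ge3$ there is a two-dimensional simplicial complex $\Sigma$ on $\{1,\dots,N\}$ with the following properties.*

1. *Every pair lies in one triangle (a boundary edge) or in two (an interior edge). The boundary edges form a single cycle $\partial\Sigma$.*
2. *The triangles containing a vertex $a$ are connected to one another through interior edges containing $a$.*

**The filtration.** A *pattern* $R$ assigns to each $a<b$ either a pair color or a wildcard. A set of nodes from distinct cells *fits* $R$ if $\gamma(u,v)=R_{ab}$ for all its members $u\in C_a$, $v\in C_b$ with $a<b$ and $R_{ab}$ not a wildcard. Define $f_R(\sigma)$ by the first rule that applies:
$$f_R(\sigma)=\begin{cases}0&\text{if }\sigma\subseteq C_a\cup C_b\text{ for a boundary edge }ab,\\ 1&\text{if }|\sigma|\le2,\\ 1&\text{if }\sigma\text{ meets }C_a,C_b,C_c\text{ for a triangle }abc\text{ of }\Sigma\text{ and fits }R,\\ 2&\text{otherwise.}\end{cases}$$
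This is a filtration of dimension two. At time $0$ it has one loop, a thickened copy of $\partial\Sigma$.

### 4.1 Analysis

The positional encoding gives each cell the structure of an affine space over $\mathbb F_2$.

**Lemma 4.2 (Odd products).** *Let $G$ be admissible and let $r$ be odd.*

1. *For $u_1,\dots,u_r$ in a cell, exactly one node $[u_1,\dots,u_r]$ of that cell has sign vector $s_{u_1}\cdots s_{u_r}$.*
2. *If the pairs $(u_i,v_i)$ all have the same color, then $([u_1,\dots,u_r],[v_1,\dots,v_r])$ has that color too.*
3. *Any $G'$ with the histogram of $G$ is admissible. If in addition the two graphs have transversals with $\gamma(v_a,v_b)=\gamma(v'_a,v'_b)$ for all $a<b$, then $G\cong G'$.*

Isomorphism thus reduces to the existence of a transversal with prescribed colors. There may be exponentially many transversals, but one point of one diagram tests them all.

**Theorem 4.3 (One loop decides).** *Let $G$ be admissible with $N\ge3$ cells. Some transversal fits a pattern $R$ if and only if*
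$$(0,1)\in\mathcal D^1(f_R;\mathbb F_2).$$

In particular, let $R$ record the colors of any transversal of $G$. A graph is isomorphic to $G$ exactly when it has the same histogram and its loop dies at time $1$.

A small case shows why the field matters. Take the two 16-node graphs of Appendix C.1 with $m=2$ and $q=4$, and let $R$ ask for edges of weight one. Then $\Sigma$ is a disc made of three triangles, and each node of the central cell cones off its six neighbors in the other cells. In one graph these neighbors form two triangles, each winding once around the loop. In the other they form a hexagon that winds twice. The loop dies at time $1$ in both graphs unless $2=0$ in the field.

A single model can find a suitable pattern for itself.

**Theorem 4.4 (Completeness).** *For each $n$ there are models of dimension two over $\mathbb F_2$, with $O(n^2)$ layers and at most $n^2$ diagrams in total, as follows.*

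- **(a)** *A model of order one identifies every $n$-node graph with simple spectrum.*
- **(b)** *A model of order two identifies every sign-separated $n$-node graph.*

By Theorem 3.1, the models in (a) separate pairs that $k$-FWL cannot, for every $k$. A bounded amount of basis ambiguity can also be absorbed.

**Corollary 4.5.** *Models of order $r+2$ and dimension two over $\mathbb F_2$ are complete on graphs whose repeated eigenspaces have total dimension at most $r$.*

Together with Section 3, Theorem 4.4 gives the classification.

**Theorem 4.6 (Classification).** *Let $k,d,\mu\ge1$, and fix a nonempty collection of allowed fields. Models of order $k$ and dimension $d$ are complete on graphs of multiplicity at most $\mu$ if and only if $\mu=1$, $d\ge2$, and some allowed field has characteristic two.*

## 5. Conclusion and Limitations

Persistent homology completes an invariant Laplacian encoding on simple spectra exactly when it has triangles and works in characteristic two. No fixed order and dimension suffice at multiplicity two.

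These results concern expressivity with exact comparisons and unrestricted functions. They do not address training or numerical stability, and we report no experiments. Surface filtrations have $O(n^3)$ simplices and give triangles their own values, so they need not be Vietoris–Rips filtrations. The positive results cover unweighted graphs, while the counterexamples are large and use integer weights. Theorem 3.2 does not cover homology over $\mathbb Z$, and we leave open whether torsion restores completeness at multiplicity two.

## A. Related works

**Graph positional encodings.** Isomorphism can be tested in polynomial time for simple spectrum (Leighton and Miller, 1979) and for bounded multiplicity (Babai et al., 1982). The group structure in Lemma 4.2 comes from this line of work. Hordan et al. (2026) use it in PRiSM, which runs node refinement and then solves a linear system over $\mathbb F_2$ to choose signs. PRiSM is faster than our model, but its extension to repeated eigenvalues is heuristic. Our model chooses no signs, and Theorem 4.4(b) and Corollary 4.5 give guarantees beyond simple spectrum. Theorem 3.1 extends their WL lower bound, also proved for multigraphs, to models with PH, though on much larger graphs.

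**Persistent homology on graphs.** Immonen et al. (2023) characterized color-based filtrations of graphs, and Verma et al. (2024) combined PH with message passing on complexes. Ballester and Rieck (2024) matched $k$-FWL by feeding its coloring into a filtration, and left a general strict separation for future work. In Theorem 4.4 the coloring has order at most two, and the power beyond the WL hierarchy comes from homology.

**Linear algebra and isomorphism.** Linear algebra modulo two is known to separate the graphs of Cai et al. (1992); see Berkholz and Grohe (2015). Rounding by odd products is a standard device for affine constraints, and Grochow and Tucker-Foltz (2018) encoded linear constraints on surfaces for a different purpose. The new step in Theorem 4.3 is to realize the whole test as one bar of a filtration on the original nodes.

Our counterexamples adapt the structures over $\mathbb Z/2^i$ of Lichter (2021). Building on Dawar et al. (2019), Dawar et al. (2023) proved that such structures defeat linear-algebraic logics in all prime characteristics. We add the control of eigenvalue multiplicity and give a short direct proof for persistence diagrams. In Lemma C.1, the Fourier argument follows Buss et al. (2001). The recursion draws on Lichter's blurrers and the designs of Beame and Riis (1998).

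## B. WL refinements

*Node refinement* starts from $\kappa^0(v)=\pi(v,v)$ and iterates
$$\kappa^{\ell+1}(v)=\big(\kappa^\ell(v),\{\!\{(\kappa^\ell(z),\pi(v,z)):z\in V\}\!\}\big).$$
Its pair colors are $\gamma(u,v)=(\kappa(u),\kappa(v),\pi(u,v))$.

*Pair refinement* starts from $\gamma^0=\pi$ and iterates
$$\gamma^{\ell+1}(u,v)=\big(\gamma^\ell(u,v),\{\!\{(\gamma^\ell(u,z),\gamma^\ell(z,v)):z\in V\}\!\}\big).$$
Its node colors are $\kappa(v)=\gamma(v,v)$.

We run $2n^2$ rounds, after which the joint color partition of any two $n$-node graphs is stable. The following facts therefore hold both within a graph and across two graphs.

- **(R1)** $\gamma(u,v)$ determines $\pi(u,v)$, $\kappa(u)$, $\kappa(v)$ and $\gamma(v,u)$.
- **(R2)** $\kappa(u)$ determines $\{\!\{\gamma(u,z):z\in V\}\!\}$.
- **(R3)** For pair refinement, $\gamma(u,v)$ determines $\{\!\{(\gamma(u,z),\gamma(z,v)):z\in V\}\!\}$.

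Two further rounds place the histogram in every state.

## C. Proofs

### C.1 Proof of Theorems 3.1 and 3.2

**Step 1: The graphs.** Let $m\ge2$ be a power of two and $B$ an ordered set of size $q\ge4$. For $t\in\mathbb Z_m^B$, the graph $G_t$ has one *fiber* of nodes for each $a\in B$:
$$X_a=\Big\{(a,y):y\in\mathbb Z_m^{B\setminus\{a\}},\ \sum_by_b=t_a\Big\}.$$
Differences within $X_a$ form a group $\Lambda_a\cong\mathbb Z_m^{q-2}$. Choose positive integer functions $\omega_a$ on $\Lambda_a\setminus\{0\}$ with $\omega_a(g)=\omega_a(-g)$, and an integer $M\ge2$. The weights are as follows.

- Distinct nodes $(a,y)$ and $(a,y')$ are joined with weight $M\omega_a(y-y')$.
- For $a\ne b$, the nodes $(a,y)$ and $(b,y')$ are joined with weight $1$ if $y_b+y'_a=0$, and are not joined otherwise.

These multigraphs are connected. We compare $G_0$ with $G_t$, where $\sum_at_a=m/2$.

The zero vectors form a $q$-clique of weight-one edges in $G_0$. Such a clique in $G_t$ would meet each fiber once, and summing its edge conditions would give $\sum_at_a=0$. Hence $G_0\not\cong G_t$.

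**Step 2: The spectrum.** For a character $\chi$ of $\Lambda_a$, put
$$\hat\omega_a(\chi)=\sum_{g\ne0}\omega_a(g)\operatorname{Re}\chi(g),\qquad r_a(\chi)=\hat\omega_a(\chi)/\hat\omega_a(1).$$
Choose the $\omega_a$ so that the numbers $\hat\omega_a(1)$ are distinct and, for nontrivial characters,
$$r_a(\chi)=r_b(\chi')\quad\text{only if}\quad a=b\text{ and }\chi'\in\{\chi,\bar\chi\}.$$
Positive integers can achieve this, because each unwanted equality is a nontrivial polynomial condition. For $a=b$, the reason is that $\operatorname{Re}\chi\neq\operatorname{Re}\chi'$. For $a\ne b$, it is that $r_a(\chi)$ is a nonconstant function of $\omega_a$. Indeed, $\ker\chi\neq0$ since $\Lambda_a$ is not cyclic, and $\operatorname{Re}\chi<1$ outside the kernel.

In either graph, every node of $X_a$ has $m^{q-3}$ neighbors in each other fiber. Its degree is $D_a=M\hat\omega_a(1)+(q-1)m^{q-3}$. So $\Delta$ preserves the space $U$ of functions constant on fibers, and hence also $U^\perp$.

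On $U$, the matrix of $\Delta$ is $m^{q-3}\big(\operatorname{diag}(q/D_a)-ww^\top\big)$, where $w_a=D_a^{-1/2}$. A repeated eigenvalue would have an eigenvector orthogonal to $w$. This would be an eigenvector of a diagonal matrix with distinct entries, hence a coordinate vector. No coordinate vector is orthogonal to $w$, so the eigenvalues on $U$ are simple. They tend to $0$ as $M\to\infty$.

On $U^\perp$, the eigenvalues tend to the positive numbers $1-r_a(\chi)$ with $\chi\ne1$. Each value occurs at most twice, and only once if $m=2$. For large $M$, both graphs therefore have multiplicity at most two, and simple spectrum if $m=2$.

**Step 3: Local isomorphisms.** A *flow at* $S\subseteq B$ assigns values $\alpha_{ab}=-\alpha_{ba}\in\mathbb Z_m$ to the pairs of distinct elements that meet $S$. These flows form a group $\mathcal A_S$. Put
$$H_S(t)=\Big\{\alpha\in\mathcal A_S:\sum_b\alpha_{ab}=t_a\text{ for all }a\in S\Big\}.$$
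Each $\alpha\in H_S(t)$ defines a *shift* $(a,y)\mapsto(a,(y_b+\alpha_{ab})_b)$. It is a weight-preserving bijection from the fibers of $G_0$ over $S$ to those of $G_t$. If $S\cup\{c\}\neq B$, then $\alpha$ extends to $H_{S\cup\{c\}}(t)$: put the missing outflow of $c$ on a pair leading outside $S\cup\{c\}$.

Call two matrices $Y,Y'$ *matched* if $Y(u,v)=Y'(\alpha u,\alpha v)$ for every shift defined at $u$ and $v$. The two Laplacians are matched. Products of matched matrices are matched: restrict the shift to the fibers of $u,v$, then extend it separately to each fiber of the summation index. Matched matrices have equal traces, so the Laplacians have the same spectrum. Their eigenprojections are given by the same polynomials and are therefore matched. Thus shifts preserve $\pi$.

**Step 4: Combining local isomorphisms.** An *$L$-design for $t$ over $F$* is a family $(\xi_S)_{|S|\le L}$ such that

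- $\xi_S$ is a unit of the group algebra $F[\mathcal A_S]$, supported on $H_S(t)$;
- for $S'\subseteq S$, restriction of flows maps $\xi_S$ to $\xi_{S'}$.

Let $\mathcal T_0$ be a single vertex. Let $\mathcal T_L$ be the rooted tree whose root is joined to the roots of $2^L-1$ copies of $\mathcal T_{L-1}$. Put $T_L=2^{L(L-1)/2}$.

**Lemma C.1.** *Let $F$ be algebraically closed, $B$ any finite ordered set, and $t\in\mathbb Z_m^B$. An $L$-design exists if*

1. *$\operatorname{char}F\ne2$ and $|B|>4L$; or*
2. *$\operatorname{char}F=2$, $|B|\ge|\mathcal T_L|$ and $\sum_at_a=T_L$ in $\mathbb Z_m$.*

*Proof of 1.* Let $\zeta\in F$ be a primitive $m$-th root of unity. The characters of $\mathcal A_S$ are $\alpha\mapsto\zeta^{\langle\psi,\alpha\rangle}$, where $\psi\in\mathcal A_S$ and $\langle\psi,\alpha\rangle=\sum_{a<b}\psi_{ab}\alpha_{ab}$. Regard $\psi$ as an element of $\mathcal A_B$ by extending it by zero. Call it *small* if it lies in some $\mathcal A_S$ with $|S|\le L$. For $g\in\mathbb Z_m^B$, put $(\delta g)_{ab}=g_a-g_b$.

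In each coset of $\operatorname{im}\delta$ that contains small elements, fix one, say $\psi_0\in\mathcal A_{S_0}$ with $|S_0|\le L$. Suppose that $\psi\in\mathcal A_S$, with $|S|\le L$, satisfies $\psi-\psi_0=\delta g$. Then $g$ is constant outside $S\cup S_0$, and we take this constant to be zero. Since $|B|>4L$, this is the only solution $g$ with at most $2L$ nonzero entries. So $\varphi(\psi)=\zeta^{\sum_ag_at_a}$ is well defined on small elements, and
$$\varphi(\psi+\delta\mathbf 1_a)=\zeta^{t_a}\varphi(\psi)\qquad(\psi\in\mathcal A_S,\ a\in S).\tag{1}$$

Define $\xi_S$ by its Fourier transform:
$$\sum_\alpha\xi_S(\alpha)\zeta^{\langle\psi,\alpha\rangle}=\varphi(\psi)\qquad(\psi\in\mathcal A_S).$$
It is a unit because $\varphi$ never vanishes. The family is compatible because restricting flows corresponds to restricting the transform. Finally, $\langle\delta\mathbf 1_a,\alpha\rangle=\sum_b\alpha_{ab}$. So (1) and Fourier inversion give $\zeta^{\sum_b\alpha_{ab}}\xi_S(\alpha)=\zeta^{t_a}\xi_S(\alpha)$, which is the support condition.

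*Proof of 2.* Place $\mathcal T_L$ inside $B$. Every vector with sum zero is the outflow vector of a flow on $B$. Translating by such a flow, we may assume that $t$ equals $T_L$ at the root and $0$ elsewhere. We use only flows that vanish off the edges of the tree, so it suffices to treat $S\subseteq\mathcal T_L$.

We construct a compatible family with the required supports, coefficients in $\mathbb F_2$, and $\xi_\emptyset=1$. Its members are automatically units. Their coefficients sum to $1$, so the Frobenius identity gives $\xi_S^m=1$.

For $L=0$ there is nothing to construct. For $L\ge1$, index the subtrees by the nonzero vectors $i\in\mathbb F_2^L$. If $S$ avoids the root, let $\xi_S$ be the zero flow with coefficient one. Otherwise $S$ meets subtree $i$ in a set $S_i$ of size at most $L-1$. Define two elements on that subtree and its edge to the root:

- $\eta_i(0)$ is the zero flow;
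- $\eta_i(1)$ sends $T_{L-1}$ from the root into subtree $i$, and inside the subtree equals the element for $S_i$ given by induction.

Set
$$\xi_S=\sum_{\theta\ne0}\ \bigotimes_i\eta_i(\theta(i)),$$
where $\theta$ ranges over linear functionals on $\mathbb F_2^L$. Each nonzero $\theta$ takes the value one $2^{L-1}$ times. So in every term the root has outflow $2^{L-1}T_{L-1}=T_L$, and the other vertices of $S$ have net outflow zero.

Compatibility for subsets containing the root follows by induction. Suppose that $S$ contains the root and $S'\subset S$ does not. Then $S'$ meets at most $L-1$ subtrees, and the factors of all other subtrees restrict to $1$. The restricted summand thus depends on at most $L-1$ values $\theta(i)$. The linear map from $\theta$ to these values has a nontrivial kernel, so the sum over all $\theta$ vanishes modulo two. Hence the sum over $\theta\ne0$ equals the term for $\theta=0$. That term is the zero flow, as required. ∎

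**Step 5: The models agree.** Let $L=d+1$ and $q=k+4L+|\mathcal T_L|$. Take $m=2$ for Theorem 3.1 and $m=2T_L$ for Theorem 3.2. Statement S2 follows from S1, because one-dimensional diagrams can be computed over $\mathbb Q$. We may assume that all fields are algebraically closed.

We show by induction on $\ell$ that shifts preserve the states $h^\ell$. By Step 3, they then preserve views. Let $\mathbf v$ be a $k$-tuple in $G_0$, let $Q$ index its fibers, and let $\alpha\in H_Q(t)$. Extending $\alpha$ to one further fiber at a time shows that $\mathbf v$ and $\alpha\mathbf v$ receive the same multiset of views. It remains to compare the diagrams of $f_{\mathbf v}$ and $f_{\alpha\mathbf v}$ over an allowed field $F$.

On the base set $B\setminus Q$, put $t^*_c=t_c-\sum_{a\in Q}\alpha_{ca}$. These values again sum to $m/2$, so Lemma C.1 provides an $L$-design $\xi$ for $t^*$ over $F$. In the rest of the proof, $S\subseteq B\setminus Q$, and $\mathcal A_S$ and $H_S$ refer to this smaller base set.

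For $\beta\in H_S(t^*)$, the union $\alpha\cup\beta$ is a shift over $Q\cup S$. It takes $\mathbf v$ to $\alpha\mathbf v$ and preserves views, so it carries $f_{\mathbf v}$ to $f_{\alpha\mathbf v}$ on the simplices in its domain. For an oriented simplex $\sigma$, let $S(\sigma)$ index the fibers outside $Q$ that it meets. Since $|S(\sigma)|\le L$, we can define
$$\Phi(\sigma)=\sum_\beta\xi_{S(\sigma)}(\beta)\,(\alpha\cup\beta)(\sigma).$$
By compatibility, the image of each face of $\sigma$ can also be computed with $\xi_{S(\sigma)}$. Hence $\partial\Phi=\Phi\partial$.

Now fix $S$ and a filtration value. Let $E$ and $E'$ be the spans, in the two graphs, of the simplices with that value and with $S(\sigma)=S$. Choose $\beta_0\in H_S(t^*)$ and write $\xi_S=\beta_0\cdot\varepsilon$ with $\varepsilon\in F[H_S(0)]$. The element $\varepsilon$ is not a zero divisor, so it is a unit of this finite-dimensional algebra. The group $H_S(0)$ acts on $E$ by translations within fibers, since each such translation is one shift $\alpha\cup\beta$ followed by the inverse of another. On $E$, the map $\Phi$ is the action of $\varepsilon$ followed by the isomorphism $\alpha\cup\beta_0:E\to E'$.

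Thus $\Phi$ is an isomorphism of filtered chain complexes, and the diagrams agree. This completes the induction. Finally, for each sequence of $k$ fibers, one shift matches the tuples over it bijectively. The multisets of final states are therefore equal. ∎

### C.2 Proof of Lemma 4.1

We use the following part of the map color theorem (Ringel, 1974): *for every $j\ge4$ with $j\equiv0,1\pmod3$, the complete graph $K_j$ is the 1-skeleton of a triangulated closed surface.* The surface need not be orientable.

If $N\equiv1\pmod3$, take $j=N$ and remove one open triangle. Otherwise take $j=N+1$ and remove one vertex with all simplices containing it. Each remaining edge loses at most one of its two triangles. The edges that lose one form a cycle, namely the boundary of the removed triangle or the link of the removed vertex. The link of each remaining vertex is a cycle or a path, which gives the second property. ∎

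### C.3 Proof of Lemma 4.2

Let $G'$ have the histogram of $G$. The histogram determines the eigenvalues and their multiplicities $\operatorname{tr}P_\lambda$. By (R1), the color $\gamma(u,v)$ then determines $(p_u-p_v)^2$. Hence $G'$ is admissible.

In both cases $p$ is injective on cells. In case (a) this holds because the $p_v$ are the rows of an orthogonal matrix. Since $p_v^2$ is constant on a cell, the sign vectors in a cell are distinct and have a common support.

For $u$ in a cell $C$, let $\Gamma_C=\{s_us_v:v\in C\}$. By (R2), this set does not depend on $u$ and is the same for the corresponding cell of $G'$. For every $g\in\Gamma_C$ and $u\in C$ there is thus a unique node $gu\in C$ with sign vector $gs_u$. Applying $g$ and then $g'$ to $u$ shows that $gg'\in\Gamma_C$. So $\Gamma_C$ is a group acting freely and transitively on $C$. Statement 1 follows.

We claim that for cells $C,\tilde C$, and for pairs taken from either graph with $u\in C$ and $v\in\tilde C$,
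$$\gamma(u,v)=\gamma(u',v')\ \Longrightarrow\ \gamma(gu,\tilde gv)=\gamma(gu',\tilde gv')\qquad(g\in\Gamma_C,\ \tilde g\in\Gamma_{\tilde C}).\tag{2}$$
By (R1) we may transpose pairs, so it suffices to treat the case where $\tilde g$ is the identity.

In case (a), $P_\lambda(gu,v)=g_\lambda P_\lambda(u,v)$ for every $\lambda$, and $\kappa(gu)=\kappa(u)$. Node colors determine attributes and degrees. The remaining entries of $\pi$ are then determined by
$$I=\sum_\lambda P_\lambda,\qquad W=D^{1/2}\sum_\lambda(1-\lambda)P_\lambda\,D^{1/2}.$$

In case (b), (R3) gives a node $z'$ with $\gamma(u',z')=\gamma(u,gu)$ and $\gamma(z',v')=\gamma(gu,v)$. The first equality forces $z'=gu'$. This proves (2).

For statement 2 with $r=3$, take $g=s_{u_1}s_{u_2}$ and $\tilde g=s_{v_1}s_{v_2}$. By (2),
$$\gamma(gu_3,\tilde gv_3)=\gamma(gu_1,\tilde gv_1)=\gamma(u_2,v_2).$$
Induction gives all odd $r$.

For statement 3, map $gv_a$ to $gv'_a$ for all $a$ and all $g\in\Gamma_{C_a}$. This bijection preserves pair colors by (2). It therefore preserves weights and attributes. ∎

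### C.4 Proof of Theorem 4.3

All chains have coefficients in $\mathbb F_2$. Let $\mathcal K_0\subseteq\mathcal K_1$ be the complexes at times $0$ and $1$. Sending each node to the index of its cell defines a simplicial map $\rho:\mathcal K_1\to\Sigma$, which takes $\mathcal K_0$ to $\partial\Sigma$. Any transversal defines a section $\iota:\partial\Sigma\to\mathcal K_0$.

The complex $\mathcal K_0$ is the 2-skeleton of the union of the full simplices on the sets $C_a\cup C_b$, for $ab\in\partial\Sigma$. On this union, $\iota\rho$ is homotopic to the identity, because $\sigma$ and $\iota\rho(\sigma)$ always lie in a common simplex. Hence $H_1(\mathcal K_0)\cong\mathbb F_2$, generated by $\iota(\partial\Sigma)$ for any transversal. So $(0,1)$ is in the diagram exactly when $\iota(\partial\Sigma)$ bounds in $\mathcal K_1$.

**A fitting transversal kills the loop.** Its map $\iota$ sends every triangle of $\Sigma$ into $\mathcal K_1$. The sum of these triangles has boundary $\iota(\partial\Sigma)$.

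**If the loop dies, a transversal fits.** Suppose that $\partial Z=\iota(\partial\Sigma)$ for a 2-chain $Z$ of $\mathcal K_1$. For a triangle $\tau$ of $\Sigma$, let $Z_\tau$ be the set of triangles of $Z$ that $\rho$ maps onto $\tau$. All other triangles of $Z$ lie in $\mathcal K_0$ and collapse under $\rho$. Applying $\rho$ gives
$$\partial\Big(\sum_\tau|Z_\tau|\,\tau\Big)=\partial\Sigma.$$
Thus $|Z_\tau|$ is odd when $\tau$ contains a boundary edge, and its parity is unchanged across interior edges. By Lemma 4.1, all triangles are connected through interior edges. So every $|Z_\tau|$ is odd.

For $a\in\tau$, list the $C_a$-nodes of the triangles in $Z_\tau$, with repetition. Let $v_{a,\tau}\in C_a$ be their odd product from Lemma 4.2. It depends only on the parity with which each node is listed.

Let $\tau$ and $\tau'$ share the interior edge $ab$. An edge between $C_a$ and $C_b$ does not lie in $\mathcal K_0$. It therefore has coefficient zero in $\partial Z$, and all triangles of $Z$ containing it lie in $Z_\tau\cup Z_{\tau'}$. So it occurs with the same parity in $Z_\tau$ and in $Z_{\tau'}$. Summing over its endpoint in $C_b$ shows that each node of $C_a$ also occurs with the same parity in both. Hence $v_{a,\tau}=v_{a,\tau'}$. By the second property in Lemma 4.1, the node $v_a=v_{a,\tau}$ does not depend on $\tau$.

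Finally, let $a<b$ with $R_{ab}$ a color, and choose a triangle $\tau$ containing $ab$. The pair $(v_a,v_b)$ is the odd product of the edges over $ab$ of the triangles in $Z_\tau$. All of these have color $R_{ab}$. By Lemma 4.2, so does $(v_a,v_b)$. The transversal $(v_a)$ therefore fits $R$. ∎

### C.5 Proof of Theorem 4.4

The model runs the appropriate refinement and places the histogram in every state. Admissibility can be read from the histogram. If the input is inadmissible or $N\le2$, the model outputs the histogram alone. For admissible graphs with $N\le2$, equal histograms provide matching transversals, so Lemma 4.2 gives an isomorphism.

Otherwise every state stores a pattern, initially all wildcards. The model visits the pairs $a<b$ in lexicographic order. For each pair it tries the colors occurring in $C_a\times C_b$, in increasing order, as the value of $R_{ab}$. It keeps the first color for which $(0,1)\in\mathcal D^1(f_R;\mathbb F_2)$.

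Each trial takes one layer. The value $f_R(\sigma)$ depends only on the stored pattern, the histogram and the colors within $\sigma$, all of which are determined by the view. All tuples use the same filtration, so the layer needs one diagram.

By Theorem 4.3, some transversal fits the stored pattern at every stage. Hence one trial succeeds for each pair $ab$. By (R2), at most $|C_b|$ colors occur in $C_a\times C_b$, so there are at most $n^2$ trials in total.

The model outputs the histogram and the final pattern, which has no wildcards. If $G'$ has the same output as $G$, then $G'$ is admissible and both graphs have a transversal fitting that pattern. Lemma 4.2 gives $G'\cong G$. ∎

### C.6 Proof of Corollary 4.5

Let $\Pi$ be the projection onto the sum of the repeated eigenspaces of $G$. Choose nodes $z_1,\dots,z_r$ whose vectors $\Pi\mathbf 1_{z_i}$ span its range, and mark them by adding the attributes $\mathbb 1[v=z_i]$.

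In the marked graph, $\kappa(v)$ determines the numbers $\Pi(v,z_i)$ by (R2). These determine $\Pi\mathbf 1_v$. Two nodes with the same color and the same $p$ thus have the same projection onto every eigenspace, and so coincide. The marked graph is therefore sign-separated.

A model of order $r+2$ can run the model of Theorem 4.4(b) for all markings in parallel, holding the marking in its first $r$ coordinates. Let it output the multiset of results. If $G'$ has the same output, then some marking of $G'$ gives the same result as the marking of $G$ above. The two marked graphs are isomorphic, and hence so are $G$ and $G'$. ∎

### C.7 Proof of Theorem 4.6

If the three conditions hold, use the model of Theorem 4.4(a). Raising the order or the dimension loses no expressivity, and diagrams over any field of characteristic two equal those over $\mathbb F_2$.

If $\mu\ge2$, Theorem 3.2 rules out completeness. If $d=1$, or if no allowed field has characteristic two, Theorem 3.1 does. ∎
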